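# Bisection for linear variational inequalities with a P-matrix and a diagonal superpotential via complementarity problems: applications in electronics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving $-(Mu+q)\in\partial\Phi(u)$ in $\mathbb R^n$ when the convex function $\Phi$ is known only through its proximation operator. Let $M$ be a P-matrix and let $\Phi$ be any sum of convex functions of one variable. We show that a residual $\varepsilon$ is reached with $n\log_2(R/\varepsilon)+O(n)$ evaluations and as many P-matrix linear complementarity problems of polynomial size, where $R$ is an a priori bound for the approximate solutions. The problem is therefore polynomially equivalent to the P-matrix linear complementarity problem. On bounded domains the count holds for all P$_0$-matrices and involves no condition number. For small $\varepsilon$ it is optimal up to a constant factor, even among randomized algorithms. By contrast, for one fixed matrix that is not P$_0$, deterministic algorithms need $\Omega(\varepsilon^{-1/2})$ evaluations. For block-diagonal $\Phi$ we bound the number of evaluations, but not the running time, for every matrix that guarantees uniqueness.

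## 1 Introduction

This paper is concerned with the cost of solving the following problem: Find $u\in\mathbb R^n$ such that
$$\langle Mu+q,v-u\rangle+\Phi(v)-\Phi(u)\ge0,\qquad\forall v\in\mathbb R^n.\tag{1}$$
Here $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, and $\Phi$ is proper, convex and lower semicontinuous. We denote this problem by VI$(M,q,\Phi)$.

Addi, Brogliato and Goeleven [1] use (1) to model circuits with nonsmooth devices and operational amplifiers, where $M$ need be neither symmetric nor positive semidefinite. They identify several classes of couples $(M,\Phi)$ for which a solution exists. They prove uniqueness when $M$ is a P-matrix and $\Phi$ is positively homogeneous and *diagonal*, that is, $\Phi(u)=\sum_i\Phi_i(u_i)$. They leave the numerical determination of the solution to later work.

Ideal diodes lead to linear complementarity problems (LCPs), whereas (1) admits arbitrary monotone characteristics. How much does this generality cost? Our first contribution answers this for P-matrices, which are exactly the matrices that give a unique solution for every diagonal $\Phi$.

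- If $M$ is a P-matrix and the characteristics are given by tables with $N$ segments each, the exact solution is obtained from at most $n\lceil\log_2N\rceil+1$ P-matrix LCPs of order $O(n^2\log N)$ (Theorem 1).
- For arbitrary diagonal $\Phi$, the same method finds an approximate solution with $n\log_2(R/\varepsilon)+O(n)$ evaluations, where $R$ is an a priori bound (Theorem 2). On bounded domains it covers all P$_0$-matrices with no condition number (Corollary 1). It also makes the P-matrix problem polynomially equivalent to the P-matrix LCP (Corollary 2).
- For even $n$, the number of evaluations is optimal within a factor that tends to $2$ as $\varepsilon\to0$ (Theorem 3).

Our second contribution concerns the role of uniqueness. The existence of a solution does not imply a logarithmic bound, even in fixed dimension (Theorem 4). On the other hand, a matrix that gives uniqueness for all $\Phi$ with a prescribed block structure always admits a logarithmic bound on the number of evaluations (Theorem 5).

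We do not give a polynomial algorithm for the P-matrix LCP itself.

To our knowledge, bounds of this kind were not available for general P-matrices. Katzenelson's method [16] follows a path through the segments one at a time. The bounds for interior point methods [17] grow polynomially with the handicap of $M$, which can be exponential in its bit size [9]. Hochbaum and Shanthikumar [15] reduce separable convex minimization to linear programs whose size depends on subdeterminants. Borzechowski et al. [3] reduce generalized P-matrix LCPs to ordinary ones, with an order proportional to the number of pieces.

Recent fixed point algorithms [5, 12, 13, 21] require a map that is nonexpansive in an $\ell_p$ norm. The results closest to Theorem 1 concern the ARRIVAL problem, which amounts to a particular system of staircase characteristics with exponentially many segments. Fan and Kim [11] solve it in polynomial time, and [22] reduces it to a P-matrix LCP. We claim nothing new for that system.

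## 2 Mathematical Tools

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm, and likewise for the induced matrix norms. We set $t^+=\max\{t,0\}$. All convex functions are proper and lower semicontinuous, and $D(\Phi)$ is the domain of $\Phi$.

• **[Proximation operator]** Let $P_\Phi=(\mathrm{id}+\partial\Phi)^{-1}$. The map $2P_\Phi-\mathrm{id}$ is nonexpansive for $|\cdot|$. If $\Phi$ is diagonal, then $P_\Phi$ acts coordinatewise.

We call $f:\mathbb R\to\mathbb R$ *admissible* if it is nondecreasing and 1-Lipschitz. The admissible functions are exactly the proximation operators of convex functions $\varphi$ on $\mathbb R$. The range of $P_\varphi$ and the set $D(\varphi)$ have the same closure [19].

• **[Approximate solutions]** Set
$$S(u)=u-(Mu+q),\qquad r(u)=u-P_\Phi(S(u)).$$
Then (1) is equivalent to $r(u)=0$. We call $u$ an *$\varepsilon$-solution* if $\|r(u)\|\le\varepsilon$. In that case $(u,-Mu-q)$ lies within $\varepsilon$ of the graph of $\partial\Phi$.

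• **[Evaluations]** An algorithm knows $M$ and $q$. It learns about $\Phi$ only through *evaluations*, each of which returns $P_\Phi(s)$ at one chosen point $s\in\mathbb R^n$.

• **[P-matrices]** A matrix is a P-matrix (resp. P$_0$-matrix) if its principal minors are positive (resp. nonnegative). It is a P-matrix if and only if
$$z\ne0\ \Longrightarrow\ z_i(Mz)_i>0\ \text{ for some } i.\tag{2}$$
If $M$ is a P$_0$-matrix and $\lambda>0$, then $M+\lambda I$ is a P-matrix. An LCP with a P-matrix has exactly one solution. See [8] for these facts.

The next proposition is classical in substance [6, 20].

**Proposition 1.** *Let $M$ be a P-matrix, and let $\mu$ be the minimum of $1$ and its principal minors. Set $\kappa=n(1+\|M\|)^{n-1}/\mu$. For every diagonal $\Phi$, problem (1) has a unique solution $u^*$, and every $\varepsilon$-solution $u$ satisfies*
$$\|u-u^*\|\le\kappa\varepsilon,\qquad \|S(u)\|\le(1+\|M\|)\,\kappa\,(\|P_\Phi(0)\|+\|q\|+\varepsilon)+\|q\|.\tag{3}$$

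**Proof:** Let $\Delta$ be a diagonal matrix with entries in $[0,1]$, and set $J=I-\Delta+\Delta M$. By multilinearity in the rows, $\det J$ is a convex combination of $1$ and principal minors of $M$. Thus $\det J\ge\mu$, and Cramer's rule gives $\|J^{-1}\|\le\kappa$.

For any $s,s'$ there is such a $\Delta$ with $P_\Phi(s)-P_\Phi(s')=\Delta(s-s')$. Hence $r(u)-r(u')=J(u-u')$ and
$$\|u-u'\|\le\kappa\|r(u)-r(u')\|.$$
So $r$ is injective and has closed range. Its range is open by invariance of domain, and therefore $r$ is bijective. This gives $u^*$ and the first estimate.

For a suitable $\Delta$ we also have $r(u)=Ju-P_\Phi(0)+\Delta q$. This bounds $\|u\|$ and gives the second estimate. □

## 3 A Bisection Principle for Variational Inequalities

### 3.1 Tabulated problems

A *table* of length $N\ge1$ consists of nodes $\theta_0<\dots<\theta_N$ and values $p_0,\dots,p_N$ such that
$$0\le p_k-p_{k-1}\le\theta_k-\theta_{k-1}\qquad(1\le k\le N).$$
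Its *interpolant* is the continuous function that equals $p_k$ at $\theta_k$, is affine between consecutive nodes, and is constant on each of the two remaining half-lines. It is admissible.

Given $n$ tables with interpolants $f_1,\dots,f_n$, we consider the problem
$$u_i=f_i(S_i(u))\qquad(1\le i\le n).\tag{4}$$
If $M$ is a P-matrix, it has a unique solution by Proposition 1.

**Proposition 2.** *Let $M$ be a P-matrix and let the tables have lengths $N_1,\dots,N_n$. The solution of (4) is an affine function of the solution of an explicit P-matrix LCP of order $\sum_i(N_i+1)$.*

**Proof:** Let $\alpha_{ik}\in[0,1]$ be the slope of $f_i$ on $[\theta_{i,k-1},\theta_{ik}]$. For unknowns $v_{ik}$, $0\le k\le N_i$, define
$$u_i(v)=p_{i0}+\sum_{k=1}^{N_i}\alpha_{ik}(v_{i,k-1}-v_{ik}),$$
$$w_{i0}=v_{i0}-S_i(u(v))+\theta_{i0},\qquad w_{ik}=v_{ik}-v_{i,k-1}+\theta_{ik}-\theta_{i,k-1}\quad(k\ge1).$$
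Thus $w=Hv+g$ for some matrix $H$ and vector $g$. If $v\ge0$, $w\ge0$ and $\langle v,w\rangle=0$, induction on $k$ gives $v_{ik}=(S_i(u(v))-\theta_{ik})^+$. Then $u(v)$ solves (4).

It remains to check (2) for $H$. Suppose that $z_{ik}(Hz)_{ik}\le0$ for all $i,k$. Set $\xi_i=\sum_k\alpha_{ik}(z_{i,k-1}-z_{ik})$ and $\sigma=\xi-M\xi$. The assumption reads
$$z_{i0}(z_{i0}-\sigma_i)\le0,\qquad z_{ik}(z_{ik}-z_{i,k-1})\le0.$$
So the sequence $\sigma_i,z_{i0},\dots,z_{iN_i},0$ is monotone. Hence $\xi_i$ lies between $0$ and $\sigma_i$, and $\xi_i(M\xi)_i=\xi_i(\xi_i-\sigma_i)\le0$ for all $i$. By (2), $\xi=0$. Then $\sigma=0$ and $z=0$. □

### 3.2 The bisection principle

The following algorithm reads only a small part of each table. Let $K_i$ be the set of indices already read in table $i$, with $K_i=\{0,N_i\}$ at the start. Let $\hat f_i$ be the interpolant of the corresponding subtable.

A *gap* of table $i$ is an open interval $(\theta_{ia},\theta_{ib})$, where $a<b$ are consecutive elements of $K_i$ and $b-a\ge2$. Note that
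$$\hat f_i=f_i\quad\text{outside the gaps of table } i.\tag{5}$$

**Algorithm B.** Repeat the following round.

1. Solve $u_i=\hat f_i(S_i(u))$, $1\le i\le n$, by Proposition 2. Set $s=S(u)$.
2. If no $s_i$ lies in a gap of table $i$, return $u$.
3. For each $i$ such that $s_i$ lies in a gap $(\theta_{ia},\theta_{ib})$, add $\lfloor(a+b)/2\rfloor$ to $K_i$.

Unlike ordinary bisection, the algorithm keeps no bracket around the solution, and most of the gaps it splits may be irrelevant. The point is that in every round at least one of them is the right one.

**Theorem 1 (Bisection principle).** *Let $M$ be a P-matrix, let the tables have length at most $N$, and set $L=\lceil\log_2N\rceil$. Algorithm B returns the exact solution of (4) after at most $nL+1$ rounds. It reads at most $nL+2$ entries of each table, and each round solves one P-matrix LCP of order at most $n(nL+2)$.*

**Proof:** If the algorithm stops, then $u$ solves (4), by (5). Let $\bar u$ be the solution of (4) and set $\bar s=S(\bar u)$.

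*We claim that in each round that does not stop, there is an $i$ such that $s_i$ and $\bar s_i$ lie in the same gap of table $i$.*

This is clear if $u=\bar u$. Otherwise set $z=u-\bar u$, and use (2) to choose $i$ with $z_i(Mz)_i>0$. Since $s_i-\bar s_i=z_i-(Mz)_i$, we have
$$z_i\,\big(z_i-(s_i-\bar s_i)\big)>0.\tag{6}$$
Suppose that $s_i$ and $\bar s_i$ do not lie in a common gap. Then the closed interval between them contains a point $t$ that lies in no gap. Indeed, take $t=s_i$ if $s_i$ lies in no gap, and otherwise take the appropriate endpoint of its gap. By (5),
$$z_i=\big(\hat f_i(s_i)-\hat f_i(t)\big)+\big(f_i(t)-f_i(\bar s_i)\big).$$
Both functions are admissible and $t$ lies between $s_i$ and $\bar s_i$. So $z_i$ lies between $0$ and $s_i-\bar s_i$. This contradicts (6) and proves the claim.

Now set $h_i=\lceil\log_2(b-a)\rceil$ if $\bar s_i$ lies in a gap $(\theta_{ia},\theta_{ib})$, and $h_i=0$ otherwise. Initially $\sum_ih_i\le nL$. No $h_i$ ever increases, and $h_i$ drops by at least one when the gap containing $\bar s_i$ is split. By the claim, step 3 is executed at most $nL$ times. Each execution reads at most one entry of each table, and all the bounds follow. □

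**Remark 1.** i) Progress is measured against an unknown solution, one of whose constraints must conflict with each wrong guess. This way of counting is familiar from decision tree complexity [2] and from Clarkson's algorithms [7].

ii) The nesting of positive parts in Proposition 2 follows the nesting of minima in [3].

### 3.3 Arbitrary diagonal superpotentials

**Theorem 2.** *Let $M$ be a P-matrix, $\Phi$ diagonal and $\varepsilon>0$. Let a number $R\ge2\varepsilon$ be given such that $\|S(u)\|\le R$ for all $\varepsilon$-solutions $u$, and set $L=\lceil\log_2(R/(2\varepsilon))\rceil$. An $\varepsilon$-solution can be computed with at most $nL+2$ evaluations and at most $nL+1$ P-matrix LCPs of order at most $n(nL+2)$.*

**Proof:** Consider the tables of the functions $P_{\Phi_i}$ on $2^L+1$ equally spaced nodes from $-R$ to $R$. The spacing is $h\le4\varepsilon$. One evaluation reads one entry of every table, so Theorem 1 solves (4) at the stated cost.

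On an interval of length $h$, an admissible function whose chord has slope $\alpha$ differs from that chord by at most $\alpha(1-\alpha)h\le h/4$. Let $g_i$ equal $f_i$ on $[-R,R]$ and $P_{\Phi_i}$ elsewhere. Then $g_i$ is admissible and $|g_i-P_{\Phi_i}|\le\varepsilon$.

By Proposition 1, the system $u_i=g_i(S_i(u))$ has a solution $\tilde u$. It is an $\varepsilon$-solution of (1), so $\|S(\tilde u)\|\le R$. Hence $\tilde u$ solves (4), and it is the point returned. □

Estimate (3) always supplies a value of $R$. On a bounded domain the conditioning of $M$ disappears altogether, and we may pass to P$_0$-matrices.

**Corollary 1.** *Let $M$ be a P$_0$-matrix, let $\Phi$ be diagonal with $D(\Phi)\subset[-\rho,\rho]^n$, and let $0<\varepsilon\le\rho$. An $\varepsilon$-solution can be computed with at most*
$$n\left\lceil\log_2\frac{2\rho(1+\|M\|)+\|q\|}{\varepsilon}\right\rceil+2$$
*evaluations and at most as many P-matrix LCPs.*

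**Proof:** Set $\lambda=\varepsilon/(4\rho)$. Every $\varepsilon/2$-solution $u$ of VI$(M+\lambda I,q,\Phi)$ satisfies $\|u\|\le2\rho$. So Theorem 2 applies to that problem, with accuracy $\varepsilon/2$ and $R=2\rho(1+\|M\|)+\|q\|$. The residual of $u$ for the matrix $M$ is at most $\varepsilon/2+\lambda\|u\|\le\varepsilon$. □

### 3.4 Equivalence with complementarity problems

We now count bit operations and allow inexact evaluations. Suppose that a deterministic subroutine, given $i$, a dyadic number $t$ and an integer $b\ge0$, returns a multiple of $2^{-b}$ within $2^{-b}$ of $P_{\Phi_i}(t)$.

**Corollary 2.** *Let $M$ be a rational P-matrix and $q$ a rational vector. Let $\Phi$ be diagonal and given by such a subroutine, and let $\varepsilon<1$ be a power of two. Let $\ell$ be the sum of the bit size of $(M,q)$, of $\log_2(1/\varepsilon)$ and of $\log_2(2+\|P_\Phi(0)\|)$. A vector within $\varepsilon$ of the solution of (1) can be computed:*

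*a) in time $\ell^{O(1)}$, given an oracle for P-matrix LCPs;*

*b) in time $(2n)^{O(n)}\ell^{O(1)}$ without such an oracle.*

*In particular, this task can be done in polynomial time if and only if P-matrix LCPs can be solved in polynomial time.*

**Proof:** a) If $Q$ is a common denominator of the entries of $M$, then $\mu\ge Q^{-n}$. So we can compute $\bar\kappa\ge\kappa$ of polynomial bit size. Choose powers of two $\delta$ and $R$, of polynomial bit size, such that $\delta\le\varepsilon/(2\bar\kappa)$ and $R$ exceeds the second bound in (3) for $1$-solutions.

Take as nodes the multiples of $\delta$ in $[-R,R]$. Fix $i$, write $P=P_{\Phi_i}$, and let $\tilde p_k$ be the value returned at $\theta_k$ with accuracy $\delta$.

We correct these values in the order of bisection. Set $p_0=\tilde p_0$, and let $p_N$ be the projection of $\tilde p_N$ onto $[p_0,p_0+2R]$. If $k$ is the midpoint of a dyadic range of indices $[a,b]$, let $p_k$ be the projection of $\tilde p_k$ onto
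$$\big[\max\{p_a,\ p_b-\theta_b+\theta_k\},\ \min\{p_b,\ p_a+\theta_k-\theta_a\}\big].$$
By induction, each of these intervals is nonempty, its left end is at most $P(\theta_k)+\delta$, and its right end is at least $P(\theta_k)-\delta$. So the $p_k$ form a table of multiples of $\delta$ with $|p_k-P(\theta_k)|\le\delta$. Algorithm B reads $p_k$ only after $p_a$ and $p_b$, so each entry costs one call.

The interpolant is within $2\delta$ of $P$ on $[-R,R]$. Extend it continuously on each side by $P$ plus a constant. The proof of Theorem 2 now shows that Algorithm B returns a $2\delta$-solution. By (3), this point is within $\varepsilon$ of $u^*$. The LCPs involved are polynomially many and have polynomial bit size.

b) The subtables in step 1 have length at most $nL+1$, where $1\le L\le\ell^{O(1)}$. Solve step 1 by a second application of Algorithm B. The inner interpolants then have at most $n\lceil\log_2(nL+1)\rceil+3$ affine pieces.

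Solve each inner problem by trying every choice of one piece per coordinate. Each choice gives a nonsingular linear system, by the proof of Proposition 1. Since $x^n\le n!\,e^x$ for $x\ge0$, the number of choices is at most $(2n)^{O(n)}(nL+1)$.

Finally, the LCP is the case where $\Phi$ is the indicator function of $\mathbb R^n_+$. Its solution is rational of polynomial bit size, so continued fractions recover it from a sufficiently accurate approximation. □

## 4 Lower Bounds

### 4.1 Optimality for P-matrices

**Theorem 3.** *Let $n\ge2$ and $0<\varepsilon\le1/2$, and suppose that*
$$\nu:=\big\lfloor\log_2(1/\varepsilon)-5\log_2n-2\log_2\log_2(1/\varepsilon)-16\big\rfloor\ge1.$$
*There are a P-matrix $M$ and a vector $q$, with $\|M\|\le2$ and $\|q\|\le1$, having the following property. For every randomized algorithm that makes fewer than $\lfloor n/2\rfloor\nu$ evaluations, there is a diagonal $\Phi$ with $D(\Phi)\subset[0,1]^n$ on which it returns an $\varepsilon$-solution with probability less than $1/2$.*

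**Proof:** We may assume $n=2m$, since for odd $n$ we can add an uncoupled coordinate. We build a chain of $m$ binary searches in which the end of each search reveals where the next one takes place.

*The instance.* Set
$$a=8m^2\nu,\qquad b=2^{\nu+3}m,\qquad h=\frac1{8a^2b},\qquad \varepsilon_0=\frac h{16}=\frac{2^{-\nu-16}}{m^5\nu^2}.$$
The definition of $\nu$ gives $\varepsilon\le\varepsilon_0$. Divide $[0,1)$ into *sectors* $B_j=[j/a,(j+1)/a)$, $0\le j<a$. Divide each sector into $b$ half-open *slots* of length $1/(ab)=8ah$.

Let $j_1=j_{m+1}=0$. Choose $j_2,\dots,j_m\in\{0,\dots,a-1\}$ and $t_1,\dots,t_m\in\{1,\dots,b\}$ uniformly and independently. Let $\Sigma_k$ be slot number $t_k$ of $B_{j_k}$, and let $\theta_k$ be its midpoint. Set $H_k=(j_k+\frac12)h$ and $\xi_k=\theta_k-j_kh$. For $s\in[0,1]$ define
$$F_k(s)=\begin{cases}(1-ah)s,&s\notin B_{j_k},\\ s-j_kh-\min\{h,(s-\theta_k)^+\},&s\in B_{j_k},\end{cases}$$
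$$G_k(s)=\frac s2+\Big(H_{k+1}-\frac{|s-\xi_k|}2\Big)^+ .$$
Extend both functions continuously by constants. The last term of $G_k$ is supported within distance $3ah$ of $\theta_k$, hence inside $\Sigma_k$. Both functions are admissible and take values in $[0,1]$.

Write $u=(x_1,y_1,\dots,x_m,y_m)$, and define $\Phi$ by $P_\Phi=(F_1,G_1,\dots,F_m,G_m)$. Put $c_1=h/2$ and $c_{k+1}=y_k-x_k/2$. Define $M$ and $q$ by requiring the $k$-th pair of coordinates of $S(u)$ to be
$$(s_k,\ x_k),\qquad s_k=(1-\varepsilon_0)x_k+c_k.$$
Then $M$ is lower triangular with diagonal entries $\varepsilon_0$ and $1$, so it is a P-matrix. Moreover $\|M\|\le2$ and $\|q\|\le1$. Neither $M$ nor $q$ depends on the random choices.

*Every $\varepsilon_0$-solution has $s_k\in\Sigma_k$ for all $k$.* Suppose that $|c_k-H_k|\le2\varepsilon_0$, as is the case for $k=1$. We have $|x_k-F_k(s_k)|\le\varepsilon_0$, and thus $|x_k|\le2$. Hence
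$$|s_k-F_k(s_k)-H_k|\le5\varepsilon_0<h/2.$$
The function $s-F_k(s)$ is nondecreasing. It equals $H_k-h/2$ at $\theta_k$ and $H_k+h/2$ at $\theta_k+h$. So $s_k\in(\theta_k,\theta_k+h)\subset\Sigma_k$, and $F_k(s_k)=\xi_k$. Now $|x_k-\xi_k|\le\varepsilon_0$ and $|y_k-G_k(x_k)|\le\varepsilon_0$ give $|c_{k+1}-H_{k+1}|\le2\varepsilon_0$. This completes the induction.

*A modified experiment.* By averaging, it suffices to show that a deterministic algorithm succeeds on the random instance with probability less than $1/2$. Append one evaluation at $S(u)$, where $u$ is the output. There are then at most $m\nu$ evaluations. In case of success, the last one has an argument of the $m$-th pair in $\Sigma_m$.

Outside $B_{j_k}$, the functions $F_k,G_k$ agree with default functions that involve no random choice. Consider a modified experiment, cut off after $m\nu$ evaluations, that runs in phases $1,\dots,m$. In phase $k$, pairs $1,\dots,k$ are answered truthfully and later pairs are answered by the defaults. Phase $k$ ends with its first evaluation in which an argument of pair $k$ lies in $\Sigma_k$. After phase $m$, all answers are truthful.

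Let $E_1$ be the event that, for some $k\ge2$, an argument of pair $k$ lies in $B_{j_k}$ before phase $k$ begins. The arguments used before phase $k$ do not depend on $j_k$, because $j_k$ can first affect the answer to the last evaluation of phase $k-1$. Hence
$$\Pr(E_1)\le m\cdot2m\nu/a=1/4.$$
Outside $E_1$, the modified experiment coincides with the real one.

Let $E_2$ be the event that some phase ends within its first $\nu$ evaluations. Fix $k$ and all random choices except $t_k$. Nothing before phase $k$ depends on $t_k$. An evaluation in phase $k$ that does not end the phase has at most two possible answers, according to the side of $\Sigma_k$ on which the argument of $F_k$ lies.

So the $i$-th evaluation of the phase has at most $2^{i-1}$ possible argument vectors, and in each of them the arguments of pair $k$ meet at most two slots. Fewer than $2^{\nu+1}$ values of $t_k$ therefore end the phase within $\nu$ evaluations, and
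$$\Pr(E_2)<m\,2^{\nu+1}/b=1/4.$$

If the algorithm succeeds and $E_1$ fails, then all $m$ phases end within $m\nu$ evaluations, so $E_2$ holds. The probability of success is thus less than $1/2$. □

**Remark 2.** For P$_0$-matrices with $\|M\|\le2$, $\|q\|\le1$ and $D(\Phi)\subset[0,1]^n$, Corollary 1 gives at most $n\lceil\log_2(7/\varepsilon)\rceil+2$ evaluations. The worst-case number of evaluations on this class is therefore $\Theta(n\log(1/\varepsilon))$, provided that $\varepsilon\le n^{-6}$ and $\varepsilon$ is below an absolute constant. For fixed even $n$, the ratio of the two bounds tends to $2$ as $\varepsilon\to0$.

### 4.2 Existence without uniqueness

If $D(\Phi)$ is closed and bounded, then (1) is solvable for every matrix [1, Corollary 1]. This does not make the solution easy to find.

We use the following lower bound of Hirsch, Papadimitriou and Vavasis [14] (see also [4]). There are constants $\eta\in(0,1)$ and $c_0>0$ such that the following holds for all large $\Lambda$. Suppose that a deterministic algorithm finds $z$ with $\|f(z)-z\|\le\eta$ for every $f:[0,1]^2\to[0,1]^2$ for which $f-\mathrm{id}$ is $\Lambda$-Lipschitz. Then it evaluates $f$ at least $c_0\Lambda$ times in the worst case.

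**Theorem 4.** *There are an integer $n$, a matrix $M\in\mathbb R^{n\times n}$ and a constant $c_1>0$ such that the following holds for all small $\varepsilon$. Every deterministic algorithm that finds an $\varepsilon$-solution of VI$(M,0,\Phi)$, for all diagonal $\Phi$ with closed domain in $[-1,1]^n$, makes at least $c_1\varepsilon^{-1/2}$ evaluations in the worst case.*

**Proof:** We encode $f$ by functions of one variable, using shifted grids as in Kolmogorov's superposition theorem [18]. Let $K=\lceil12/\eta\rceil$, and let $N$ be the largest integer with $48KN(N+1)\varepsilon\le\eta$. Set
$$\delta=\frac1{4KN(N+1)},\qquad\Lambda=\frac{\eta N}3.$$
Let $f$ be as above and write $v=f-\mathrm{id}$.

For $1\le k\le K$, let $E_k$ be the set of $t\in[0,1]$ such that the fractional part of $Nt$ lies in $((k-1)/K,k/K)$. These sets are disjoint. Let $\phi_k(t)$ be the measure of $E_k\cap(-\infty,t]$. This function is admissible. For $t\in[0,1]\setminus E_k$ we have $\phi_k(t)=i/(KN)$, where $0\le i\le N$ is an integer and $|t-i/N|\le1/N$.

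Let $g=(g_1,g_2):\mathbb R\to[-1,1]^2$ interpolate linearly the values
$$g\big(4\delta(i(N+1)+j)\big)=v(i/N,j/N),\qquad0\le i,j\le N,$$
with constant tails. Then $\delta g_l$ is $\frac12$-Lipschitz. So the function $G_l(t)=t/2+\delta g_l(t)$ on $[-1,1]$, extended by constants, is admissible. Let $\pi$ be the projection onto $[0,1]$, applied coordinatewise to vectors.

Consider the following $n=4K+2$ equations, where $1\le k\le K$ and $l=1,2$:
$$a_k=\phi_k(z_1),\qquad b_k=\frac{\phi_k(z_2)}{N+1},\qquad y_{kl}=G_l(a_k+b_k),\qquad z_l=\pi(z_l+e_l).$$
Here $e_l$ stands for $\frac1K\sum_k\big(y_{kl}-\frac12(a_k+b_k)\big)$. The system has the form $u=P_\Phi(u-Mu)$, where $M$ depends only on $K$ and $\Phi$ is of the required type. One evaluation of $P_\Phi$ needs at most $4K$ values of $f$.

Take an $\varepsilon$-solution. Set $\bar z=\pi(z)$ and $t_k=\phi_k(\bar z_1)+\phi_k(\bar z_2)/(N+1)$. Then $|a_k+b_k-t_k|\le2\varepsilon$, and so
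$$\big|y_{kl}-\tfrac12(a_k+b_k)-\delta g_l(t_k)\big|\le2\varepsilon.$$
For all but at most two $k$, neither $\bar z_1$ nor $\bar z_2$ lies in $E_k$, and then $\|g(t_k)-v(\bar z)\|\le\Lambda/N$. For the other $k$ this norm is at most $2$. Hence
$$\|e-\delta v(\bar z)\|\le\delta(\Lambda/N+4/K)+2\varepsilon.$$
We also have $\|z-\bar z\|\le\varepsilon$ and $\|\bar z-\pi(z+e)\|\le\varepsilon$. Since $\bar z+\delta v(\bar z)$ lies in the square,
$$\delta\|v(\bar z)\|=\|\bar z-\pi(\bar z+\delta v(\bar z))\|\le\delta(\Lambda/N+4/K)+4\varepsilon\le\delta\eta.$$
So at least $c_0\Lambda/(4K)$ evaluations are needed, and $\Lambda$ is of order $\varepsilon^{-1/2}$. □

## 5 Block-Diagonal Superpotentials

We now let $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}$. In this section subscripts denote blocks, and $\Phi$ is *block-diagonal* if $\Phi(u)=\sum_j\Phi_j(u_j)$. Set
$$c=\min_{|z|=1}\ \max_j\ \langle z_j,(Mz)_j\rangle,\qquad\beta=1+|M|,\qquad T(u)=u+Mu+q.$$
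The condition $c>0$ is the P-property on a Cartesian product [10]. It means positive definiteness when $m=1$, and it is (2) when $m=n$. Note that $c\le\beta$.

With $C_j=2P_{\Phi_j}-\mathrm{id}$ we have
$$2r_j(u)=T_j(u)-C_j(S_j(u)).\tag{7}$$
In particular, $r$ is $\beta$-Lipschitz for the Euclidean norm.

**Proposition 3.** *Suppose that $c>0$. Let $\mathcal K_j:\mathbb R^{n_j}\rightrightarrows\mathbb R^{n_j}$ have closed graphs and nonempty convex values. Assume that, for some $\gamma\ge0$, $|d|\le|s|+\gamma$ whenever $d\in\mathcal K_j(s)$. Then there is $u$ with $T_j(u)\in\mathcal K_j(S_j(u))$ for all $j$.*

**Proof:** Since $c>0$, the matrix $I+M$ is invertible, so $T$ is bijective. Suppose that $|T_j(u)|\le|S_j(u)|+\gamma$ for all $j$. Then
$$4\langle u_j,(Mu+q)_j\rangle=|T_j(u)|^2-|S_j(u)|^2\le2\gamma|S_j(u)|+\gamma^2.$$
Thus $4c|u|^2$ is bounded by an affine function of $|u|$. So there is $\rho$ such that $|T(u)|<\rho$ for all such $u$.

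Let $\Pi$ be the radial retraction onto the ball of radius $\rho$. The map $d\mapsto\prod_j\mathcal K_j(S_j(T^{-1}\Pi d))$ has a closed graph, nonempty convex values and bounded range. By Kakutani's theorem it has a fixed point $d$. For $u=T^{-1}\Pi d$ we have $|T_j(u)|\le|d_j|\le|S_j(u)|+\gamma$. Hence $|\Pi d|<\rho$, and so $T(u)=\Pi d=d$. □

**Theorem 5.** *Let $M$, $q$ and the blocks be given.*

*a) Problem (1) has a unique solution for every block-diagonal $\Phi$ if and only if $c>0$.*

*b) Suppose that $c>0$, that $\Phi$ is block-diagonal, and that the solution is known to satisfy $|u^*|\le R$. For $0<\varepsilon\le R$, a deterministic algorithm finds an $\varepsilon$-solution with at most*
$$4n^2\ln\frac{9R\beta^3}{c\,\varepsilon}+1$$
*evaluations. No bound is claimed on the work between evaluations.*

**Proof:** a) If $c>0$, existence follows from (7) and Proposition 3 with $\mathcal K_j=C_j$. The difference $z$ of two solutions satisfies $\langle z_j,(Mz)_j\rangle\le0$ for all $j$, by monotonicity of $\partial\Phi_j$. So $z=0$.

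If $c\le0$, take $z\ne0$ such that $y=-Mz$ satisfies $\langle z_j,y_j\rangle\ge0$ for all $j$. Then $0$ and $z$ both solve (1) for
$$\Phi_j(x)=\langle y_j,x-z_j/2\rangle^+-\langle q_j,x\rangle.$$

b) Set $\delta=c\varepsilon/(3\beta^3)$ and $\tau=2\beta\delta$. Let $X$ be a $\delta$-net of the ball of radius $R$ with at most $(3R/\delta)^n$ points. Let $u^\circ\in X$ be within $\delta$ of $u^*$.

Say that a pair $(s,d)\in\mathbb R^{n_j}\times\mathbb R^{n_j}$ *rejects* $u$ at block $j$ if
$$|T_j(u)-d|>|S_j(u)-s|+\tau.$$
By (7) and the nonexpansiveness of $C_j$, a pair $(s,C_j(s))$ never rejects $u^\circ$.

We show that one evaluation either finds an $\varepsilon$-solution or deletes at least a fraction $1/(4n)$ of the current set $X$, without deleting $u^\circ$. The bound follows, since at most $4n\ln\big((3R/\delta)^n\big)$ such deletions can occur.

Let $\mathcal G_j(s)$ be the set of $d$ such that $(s,d)$ rejects at most $\#X/(4n)$ points of $X$ at block $j$.

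*Case 1: some $\mathcal G_j(s)$ is empty.* Evaluate $C_j(s)$ and delete the points rejected by $(s,C_j(s))$.

*Case 2: all $\mathcal G_j(s)$ are nonempty.* Rejection is an open condition, so $\mathcal G_j$ has a closed graph. If $d\in\mathcal G_j(s)$, then $(s,d)$ fails to reject some point of $X$, so $|d|\le|s|+\gamma$ for a constant $\gamma$. By Carathéodory's theorem, $\mathcal K_j(s)=\operatorname{conv}\mathcal G_j(s)$ also has a closed graph. Proposition 3 gives $\hat u$ with $T_j(\hat u)\in\mathcal K_j(S_j(\hat u))$ for all $j$.

For fixed $s$ and $u$, the vectors $d$ for which $(s,d)$ does not reject $u$ form a ball. Now $T_j(\hat u)$ is a convex combination of $n_j+1$ points of $\mathcal G_j(S_j(\hat u))$. So the pair $(S_j(\hat u),T_j(\hat u))$ rejects at most $(n_j+1)\#X/(4n)$ points. Summing over $j$, at least half of the points of $X$ are rejected at no block.

For such a point $u$, the vector $z=u-\hat u$ satisfies $|(z+Mz)_j|\le|(z-Mz)_j|+\tau$ for all $j$. Squaring gives
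$$4c|z|^2\le2\tau\beta|z|+\tau^2.$$
Since $\beta\ge\max\{1,c\}$, this implies $|z|\le\tau\beta/c=2\varepsilon/(3\beta)$.

Evaluate $r(\hat u)$, and stop if $|r(\hat u)|\le\varepsilon$. Otherwise $|\hat u-u^*|>\varepsilon/\beta$. As $\delta\le\varepsilon/(3\beta)$, we get $|\hat u-u^\circ|>2\varepsilon/(3\beta)$. Deleting the points within $2\varepsilon/(3\beta)$ of $\hat u$ thus removes at least half of $X$ and keeps $u^\circ$. □

**Remark 3.** The idea of pruning a finite set of candidates with the help of a fixed point theorem comes from the work on contractions in [5, 13]. Our proof of b) uses only the nonexpansiveness of the maps $C_j$. It therefore also holds with arbitrary maximal monotone operators in place of the $\partial\Phi_j$.

## 6 Applications in Electronics

The circuit model of [1] is
$$Ax-By_L+De=0,\qquad y=Cx,\qquad y_L\in\partial\Xi(y),\tag{8}$$
where $e$ is a given input and $\Xi$ is the superpotential of the devices. For two-terminal devices, $\Xi$ is diagonal.

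**Proposition 4.** *Suppose that, for every diagonal $\Xi$, system (8) is solvable and determines $(y,y_L)$ uniquely. Then eliminating $x$ turns (8) into VI$(M,q,\Xi)$ for the unknown $y$, and $M$ is a P-matrix.*

**Proof:** The pairs $(y,y_L)$ allowed by the two linear equations form an affine set. Taking for $\Xi$ the indicator function of a point shows that each $y$ is paired with exactly one $y_L$. So this set is the graph of a map $y_L=-(My+q)$. Theorem 5 a), with blocks of size one, shows that $M$ is a P-matrix. □

Thus Theorem 2 applies to every circuit (8) that is well-posed whatever monotone characteristics its two-terminal devices have. An evaluation has a simple physical meaning. If $y_i$ is a current, then $P_{\Xi_i}(s)$ is the current through device $i$ when it is placed alone in series with a unit resistor and a voltage source $s$. The operating point can therefore be computed from adaptively chosen measurements on the separate devices.

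**Example 1 (Ring of amplifiers).** Consider three nodes with voltages $u_1,u_2,u_3$. Node $i$ is connected to ground through an arbitrary maximal monotone device. It is driven, through a unit resistor, by an amplifier with output $e_i-\gamma u_{i-1}$, where indices are taken modulo $3$. Kirchhoff's current law gives (1) with $q=-e$ and
$$M=\begin{pmatrix}1&0&\gamma\\ \gamma&1&0\\0&\gamma&1\end{pmatrix}.$$
The principal minors are $1$ and $1+\gamma^3$, so $M$ is a P-matrix for every gain $\gamma\ge0$.

For $\gamma>2$, two eigenvalues have real part $1-\gamma/2<0$. Then no positive diagonal scaling makes $M$ positive semidefinite, and $I-tM$ is nonexpansive in no norm for any $t>0$. Algorithm B still applies, and by (3) the gain enters its bound only through a logarithm.

## 7 Conclusions

For P-matrices, passing from ideal diodes to arbitrary monotone characteristics costs $O(n\log(R/\varepsilon))$ complementarity problems of polynomial size. For small $\varepsilon$, the accompanying number of evaluations is optimal up to a constant factor. A logarithmic number of evaluations also suffices for block-diagonal superpotentials whenever the matrix guarantees uniqueness, while the existence of a solution alone gives no such bound.

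Two questions remain. The first is whether, for block-diagonal superpotentials, the work between evaluations can also be reduced to polynomially many P-matrix LCPs. The second is whether the $O(n^2\log(R/\varepsilon))$ measurements of individual devices made by Algorithm B can be lowered to $O(n\log(R/\varepsilon))$.
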